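# Between Majority and Pareto Voting over Acyclic Binary *m*CP-nets: Critical Quotas and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents express their preferences by acyclic CP-nets, a Pareto optimal outcome always exists. A majority optimal outcome need not exist, and Lukasiewicz and Malizia proved that deciding its existence is $\Sigma_2^P$-hard. We ask at which quota between majority and unanimity this behavior changes, and we answer the question for acyclic binary CP-nets. An outcome is $q$-optimal if no other outcome is preferred to it by more than a fraction $q$ of the agents. A net has reach at most $c$ if each feature has at most $c$ descendants, itself included. We prove that the least quota guaranteeing an optimal outcome for reach at most $c$ is exactly $1-1/(2c)$. At this quota, an optimal outcome can be found in polynomial time. For fixed $c$ and each smaller rational quota $q\ge 1/2$, deciding existence is $\Sigma_2^P$-complete. Among graph classes closed under subgraphs and disjoint unions, only those of bounded reach admit a guaranteed quota below one. For nets with $n$ features and depth two, the least guaranteed quota is $1-\Theta(1/\log n)$ under any fixed positive bound on the indegree, and $1-\Theta(\log n/n)$ without such a bound. From depth three on, it is exactly $1-1/(2n)$. Finally, we classify the complexity for each fixed quota, reach, and number of agents. In particular, three agents suffice for the $\Sigma_2^P$-hardness of majority voting, which is best possible.

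## 1 Introduction

Many collective decisions assign a value to each of several interdependent features. The number of outcomes is then exponential, so agents need a compact language for their preferences. In a *CP-net* [3], an agent states which value it wants for each feature, depending on the values of that feature's parents in a directed graph. An *mCP-net* [18] consists of one such net for each of $m$ agents, and the group compares two outcomes by voting.

Lukasiewicz and Malizia [14] analyzed two voting schemes for acyclic binary $m$CP-nets. Under Pareto voting, all agents must agree to replace an outcome, and an optimal outcome always exists. Under majority voting, more than half suffice. An optimal outcome may then fail to exist, and deciding whether there is one is $\Sigma_2^P$-complete on polynomially connected nets. These schemes are the endpoints of a scale that also contains the familiar two-thirds and three-quarters rules.

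**Example 1.1.** Three friends choose a destination (coast or mountains) and a lodging (tent or hotel). The first two want a tent at the coast and a hotel in the mountains, but the first prefers the coast and the second the mountains. The third prefers a tent, and wants the mountains if they camp and the coast if they do not. A majority supports every step of the cycle

(coast, tent) → (mountains, tent) → (mountains, hotel) → (coast, hotel) → (coast, tent).

Now add a fourth friend, who is like the third but prefers a hotel. Every step is supported by three friends out of four, so even a two-thirds rule leaves no optimal outcome. ◁

How large must the quota be for an optimal outcome to be guaranteed, and where on the scale does the hardness disappear? We call the least quota giving this guarantee for a class of nets its *critical quota*. For arbitrary rankings of $2^n$ outcomes, it is $1-2^{-n}$ (see [17]). To our knowledge, it has not been studied for CP-nets that do not share a topological order.

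**Contributions.** Table 1 summarizes the results, all of which concern acyclic binary nets. The decisive parameter is the *reach* of a net, that is, the largest number of descendants of a feature, itself included.

- For reach at most $c$, the critical quota is $1-1/(2c)$, however many features there are. A polynomial-time procedure attains it (Theorem 3.3 and Corollary 3.4).
- For graph classes closed under subgraphs and disjoint unions, the critical quota is below one if and only if the reach is bounded (Theorem 3.5).
- For each fixed bound on the depth, with or without a fixed bound on the indegree, we determine the distance of the critical quota from one, exactly or up to constant factors (Theorems 4.3–4.5).
- For fixed reach, deciding existence jumps from trivial to $\Sigma_2^P$-complete exactly at the critical quota. When the number of agents is also fixed, an NP-complete case appears at reach two (Corollary 5.13).

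| Class of nets | Critical quota |
|---|---|
| reach $\le c$ (depth one is the case $c=1$) | $1-1/(2c)$ |
| $n$ features, depth $\le2$, indegree $\le k$ for fixed $k\ge1$ | $1-\Theta(1/\log n)$ |
| $n$ features, depth $\le2$ | $1-\Theta(\log n/n)$ |
| $n$ features, from trees of depth $\le3$ up to all nets | $1-1/(2n)$ |

| Existence of a $q$-optimal outcome, reach $\le c$ | $m$ in the input | $m$ fixed |
|---|---|---|
| always "yes" if | $q\ge1-1/(2c)$ | $m>2c(\lceil(1-q)m\rceil-1)$ |
| otherwise, for $c=2$ | $\Sigma_2^P$-complete | NP-complete |
| otherwise, for $c\ge3$ | $\Sigma_2^P$-complete | $\Sigma_2^P$-complete |

*Table 1: Summary of the results. In the lower part, $c$ and the rational quota $q\in[1/2,1)$ are fixed.*

The classification also strengthens the known result for majority voting. The hardness proof in [14] uses six agents, indegree three, and unbounded depth. We need only three agents, indegree two, and depth two (Corollary 5.8).

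**Organization of the paper.** Section 2 gives the definitions. Sections 3 and 4 determine the critical quotas for bounded reach and bounded depth, respectively. Section 5 classifies the complexity. Section 6 discusses related work, and Section 7 concludes. Three lemmas are only sketched in the body, and their complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 CP-nets

**Syntax and semantics.** A *CP-net* $N$, or simply a *net*, consists of an acyclic directed graph on a finite nonempty set of *features*, together with a table for each feature. Features take the values $0$ and $1$. An *outcome* $\alpha$ gives each feature $F$ a value $\alpha[F]$, and $\alpha[U]$ denotes its restriction to a set $U$. We write $\mathbf0$ for the all-zero assignment.

The table of $F$ is given explicitly. It maps each assignment to the parents of $F$, called a *context*, to the preferred value of $F$. If this map is $g$, we say that $F$ *wants* $g$. For example, "$F$ wants $\neg G$" means that $G$ is the only parent of $F$ and that the preferred value of $F$ is opposite to the value of $G$. "$F$ wants $1$" means that $F$ has no parents and that its preferred value is $1$.

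An *improving flip* changes one feature to the value that it currently wants. We write $\beta\succ_N\alpha$, and say that $\beta$ is *preferred* to $\alpha$, if a nonempty sequence of improving flips leads from $\alpha$ to $\beta$. The *optimum* $o_N$ is the unique outcome in which every feature has the value that it wants. No outcome is preferred to it.

**Structure.** A *root* is a feature without parents, and a feature is *isolated* if it has neither parents nor children. The *indegree* of a net is the largest number of parents of a feature. Its *depth* is the largest number of features on a directed path. Its *reach* is the largest number of features reachable from a single feature, counting that feature.

We use the following standard facts (cf. [3]).

**Lemma 2.1.** *Consider an improving sequence from $\alpha$ to $\beta$ in $N$.*

1. *A root is flipped at most once, and only to its value in $o_N$.*
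2. *If a set $U$ contains the parents of all its members and $\alpha[U]=\beta[U]$, then no feature of $U$ is flipped.*

*Proof.* A feature whose parents are never flipped always wants the same value, so it is flipped at most once. This gives (1). If some feature of $U$ is flipped, then a topologically first such feature is flipped exactly once. This contradicts $\alpha[U]=\beta[U]$. ∎

### 2.2 Quota voting on *m*CP-nets

An *$m$CP-net*, or *profile*, is a tuple $\mathcal M=\langle N_1,\dots,N_m\rangle$ of nets on the same features. Their graphs may differ. A structural bound on a profile is a bound on each of its nets.

Let $q\in[1/2,1)$. An outcome $\beta$ *$q$-dominates* $\alpha$ if more than $qm$ agents prefer $\beta$ to $\alpha$. An outcome is *$q$-optimal* if no outcome $q$-dominates it. The choice $q=1/2$ gives majority voting as defined in [14, 18], and $q\ge1-1/m$ gives Pareto voting.

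An agent *dissents* from the move from $\alpha$ to $\beta\neq\alpha$ if it does not prefer $\beta$ to $\alpha$. As in majority voting, this includes agents for whom the two outcomes are incomparable. Let $d(\alpha,\beta)$ be the number of dissenters, and put
$$\delta(\mathcal M)=\max_\alpha\ \min_{\beta\ne\alpha}\ \frac{d(\alpha,\beta)}m .$$
Then $\mathcal M$ has a $q$-optimal outcome if and only if $q\ge1-\delta(\mathcal M)$. The *critical quota* of a class of nets is $1-\inf_{\mathcal M}\delta(\mathcal M)$, where $\mathcal M$ ranges over the profiles of nets from the class, with any number of agents. Adding features that are isolated for all agents does not increase $\delta(\mathcal M)$.

## 3 Critical quotas for bounded reach

In this section, we determine the critical quota for each bound on the reach. We then show that some bound on the reach is necessary.

### 3.1 Preliminaries

We need two families of profiles in which every outcome is defeated by a large majority.

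For $\ell\ge2$, take features $E_1,\dots,E_\ell$ and the rules
$$E_1\text{ wants }\neg E_\ell,\qquad E_j\text{ wants }E_{j-1}\quad(2\le j\le\ell).$$
For $1\le j\le\ell$ and $a\in\{0,1\}$, the *cycle net* $C_{j,a}$ is obtained by replacing the rule for $E_j$ with "$E_j$ wants $a$". Its graph is a directed path starting at $E_j$. For $\ell=2$, these are the four nets of Example 1.1, which appear, up to renaming, in [14].

**Lemma 3.1.** *At every outcome, some flip is improving in all but one of the $2\ell$ cycle nets.*

*Proof.* No outcome $\alpha$ satisfies all $\ell$ rules. If the rule for $E_j$ is violated, then flipping $E_j$ is improving in every cycle net except $C_{j,\alpha[E_j]}$. ∎

A *star forest* is a graph of depth at most two and indegree at most one. The second family adapts the idea behind Thomassen's digraphs of large outdegree without even cycles [19].

**Lemma 3.2.** *For each $m\ge1$, there is a profile $\mathcal M$ of $m$ star forests on $2^{m-1}$ features with $\delta(\mathcal M)\le1/m$.*

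*Proof.* Call $F$ *exposed* at $\alpha$ if flipping $F$ is improving for every agent for whom $F$ is not a root. It suffices to construct profiles in which each feature is a root for exactly one agent and each outcome has an exposed feature. For $m=1$, a single feature will do.

Given such a profile, add a twin $F'$ of every feature $F$. For each old agent, if $F$ is a root, let $F'$ want $\neg F$. Otherwise, give $F'$ the same parent and table as $F$. Add one new agent, for whom each $F'$ wants $0$ and each $F$ wants $F'$. All graphs are star forests, and each feature is a root for exactly one agent.

Let $\alpha$ be an outcome, and let $F$ be exposed in its restriction to the old profile. At $\alpha$, all old agents want the value $1-\alpha[F]$ for $F'$. Thus, if $\alpha[F']=\alpha[F]$, then $F'$ is exposed. Otherwise, the new agent also wants to flip $F$, and $F$ remains exposed. ∎

### 3.2 The exact critical quota

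The next theorem settles the features one at a time. On each feature, only those agents vote for whom all its ancestors have been settled.

**Theorem 3.3.** *Given a profile of reach at most $c$, one can compute in polynomial time an outcome $\alpha$ such that $d(\alpha,\beta)\ge m/(2c)$ for all $\beta\ne\alpha$.*

*Proof.* Let $W$ be the set of features that have no value yet. Call an agent *ready* for $F\in W$ if no proper ancestor of $F$ in its net belongs to $W$.

In each net, every member of $W$ is reachable from a member for which the agent is ready. Hence each agent is ready for at least $|W|/c$ features. By double counting, some $F\in W$ has at least $m/c$ ready agents. Each of them wants a definite value for $F$, since the parents of $F$ in its net already have values. Give $F$ a value wanted by at least half of them, and call the ready agents who want this value the *supporters* of $F$. Repeat until $W$ is empty, and let $\alpha$ be the result.

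Let $\beta\ne\alpha$, and let $F$ be the earliest settled feature on which the two differ. Suppose that a supporter of $F$ has an improving sequence from $\alpha$ to $\beta$. The outcomes agree on all proper ancestors of $F$ in its net, so none of these is flipped, by Lemma 2.1(2). Therefore $F$ wants $\alpha[F]$ throughout and is never flipped, a contradiction. Thus all supporters of $F$ dissent, and there are at least $m/(2c)$ of them. ∎

**Corollary 3.4.** *The critical quota of the nets of reach at most $c$ is $1-1/(2c)$.*

*Proof.* Theorem 3.3 gives $\delta(\mathcal M)\ge1/(2c)$. For $c\ge2$, equality holds for the profile of the $2c$ cycle nets with $\ell=c$, by Lemma 3.1. For $c=1$, it holds for two agents who disagree on a single feature. ∎

### 3.3 Necessity of bounded reach

It is natural to require that a restriction on dependency graphs survive when dependencies are dropped and when unrelated decisions are placed side by side. Among such restrictions, only bounded reach gives a quota below one.

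**Theorem 3.5.** *Let $\mathscr G$ be a nonempty class of acyclic directed graphs closed under isomorphisms, subgraphs, and disjoint unions. The nets with graphs in $\mathscr G$ have critical quota below one if and only if the graphs in $\mathscr G$ have bounded reach.*

*Proof.* Sufficiency follows from Theorem 3.3. A graph of depth $d$ and maximum outdegree $D$ has reach at most $1+D+\dots+D^{d-1}$. So, if the reach is unbounded, then the depth or the outdegree is unbounded. In the first case, $\mathscr G$ contains all directed paths, and Lemma 3.1 applies. In the second, it contains all star forests, and Lemma 3.2 applies. In both cases, $\inf\delta(\mathcal M)=0$. ∎

## 4 Critical quotas for bounded depth

By Lemma 3.2, the critical quota tends to one with the number $n$ of features already at depth two. In this section, we determine how fast.

### 4.1 Preliminaries

Let $\gamma$ be an assignment to a nonempty set $J$ of features. We call $\gamma$ *$\eta$-protected* if $d(\alpha,\beta)\ge\eta m$ whenever $\alpha$ extends $\gamma$ and $\beta$ does not. At depth two, protected assignments can be combined.

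**Lemma 4.1.** *Suppose that every profile with at most $n$ features, depth at most two, and indegree at most $k$ has an $\eta$-protected assignment. Then $\delta(\mathcal M)\ge\eta$ for every such profile.*

*Proof.* We use induction on the number of features. Take an $\eta$-protected assignment $\gamma$ to $J$. If $J$ contains all features, we are done. Otherwise, delete $J$ and substitute $\gamma$ into the remaining tables. By induction, the smaller profile has an outcome $\alpha'$ from which every move has at least $\eta m$ dissenters. Put $\alpha=\gamma\cup\alpha'$.

Moves from $\alpha$ that change $J$ have enough dissenters, because $\gamma$ is protected. Now consider an improving sequence from $\alpha$ to some $\beta\ne\alpha$ extending $\gamma$. It flips no root in $J$, and the other features of $J$ have no children. Deleting their flips leaves an improving sequence in the smaller net. Hence every dissenter in the smaller profile also dissents in $\mathcal M$. ∎

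The main step is to find a protected assignment when no feature is a root for many agents.

**Lemma 4.2.** *Let $k\ge1$. Every profile with at most $n$ features, depth at most two, and indegree at most $k$ has an $\eta_k$-protected assignment, where*
$$\eta_k=\frac1{32\,k\,4^k\ln(2n)}.$$

*Proof (sketch).* A feature that is a root for many agents can be settled by those agents. If there is none, we try to protect a part of the featurewise majority of the agents' optima. If this fails too, the failures yield an ordering of the features. With this ordering, all moves from an outcome can be controlled by only $2n$ conditions, and a random outcome satisfies them all with positive probability. The details are in Appendix A.1. ∎

### 4.2 Depth two

**Theorem 4.3.** *Let $k\ge1$, and let $1-\delta$ be the critical quota of the nets with $n$ features, depth at most two, and indegree at most $k$. Then*
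$$\frac1{32\,k\,4^k\ln(2n)}\le\delta\le\frac1{\lfloor\log_2n\rfloor+1}.$$

*Proof.* The lower bound follows from Lemmas 4.1 and 4.2. For the upper bound, apply Lemma 3.2 with $m=\lfloor\log_2n\rfloor+1$ and add isolated features. ∎

Removing the bound on the indegree changes the answer considerably.

**Theorem 4.4.** *The critical quota of the nets with $n$ features and depth at most two is $1-\Theta(\log n/n)$.*

*Proof.* Let $n$ be large. For the lower bound on $\delta$, put $k=\lfloor(\log_2n)/4\rfloor$, and consider a profile of depth at most two with at most $n$ features.

If at least half of the agents have more than $k$ roots, then some feature is a root for at least $mk/(2n)$ agents. A value wanted by at least half of these is $k/(4n)$-protected, by Lemma 2.1(1). Otherwise, at least half of the agents have indegree at most $k$, since all parents are roots. Applying Lemma 4.2 to these agents gives an assignment that is $\eta_k/2$-protected in the whole profile. As $4^k\le\sqrt n$, we have $\eta_k/2\ge k/(4n)$ for large $n$. Lemma 4.1, applied with indegree bound $n$, now gives $\delta(\mathcal M)\ge k/(4n)$.

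For the upper bound, put $s=\lceil\log_2n\rceil$, and choose $\lfloor n/s\rfloor$ disjoint sets of $s$ features. Introduce an agent for each chosen set $R$ and each assignment $\sigma$ to $R$. For this agent, the features of $R$ want $1$. Every other feature has the parents $R$, and its preferred value is $1$ exactly in the context $\sigma$.

Every agent prefers the all-one outcome to $\mathbf0$. Indeed, it can raise roots until they show $\sigma$, then raise all non-roots, and then raise the remaining roots. Any other outcome $\alpha$ has a feature $F$ with $\alpha[F]=1$. Flipping $F$ is improving for the agent $(R,\sigma)$ unless $F\in R$ or $\sigma=\alpha[R]$. Hence
$$\delta(\mathcal M)\le\frac1{\lfloor n/s\rfloor}+2^{-s}=O(\log n/n).\qquad∎$$

### 4.3 Depth three and beyond

With one more level, trees already require the same quota as arbitrary nets.

**Theorem 4.5.** *The critical quota of all nets with $n$ features is $1-1/(2n)$. The same holds for the nets with $n$ features, depth at most three, and indegree at most one.*

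*Proof.* Theorem 3.3 with $c=n$ gives $\delta(\mathcal M)\ge1/(2n)$. For tightness, distinguish a feature $H$, and introduce an agent for each feature $R$ and each value $a$. For this agent, $R$ wants $a$, and every feature other than $R$ and $H$ wants $H$. If $R\ne H$, then $H$ wants $\neg R$. These $2n$ nets are trees of depth at most three.

Given $\alpha$, choose a feature $F$ with $\alpha[F]\ne\alpha[H]$ if there is one, and choose $F=H$ otherwise. Flipping $F$ is improving for every agent except $(F,\alpha[F])$. ∎

## 5 Complexity of quota voting on *m*CP-nets

We now study the following problem, for a fixed rational $q\in[1/2,1)$ and a fixed integer $c\ge1$.

> *Problem:* Exists-Optimal$(q,c)$
>
> *Instance:* An $m$CP-net $\mathcal M$ of reach at most $c$.
>
> *Question:* Does $\mathcal M$ have a $q$-optimal outcome?

Throughout this section, we put
$$b=\lceil(1-q)m\rceil-1.$$
Then $2b<m$, and an outcome is $q$-optimal if and only if every move from it has more than $b$ dissenters. If $m>2cb$, the answer is always "yes", by Theorem 3.3. In the constructions below, we therefore assume that
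$$2b<m\le2cb.\tag{$*$}$$
This implies $b\ge1$, $m\ge3$, and $c\ge2$.

### 5.1 Preliminaries

Our profiles consist of disjoint *blocks* $B_1,\dots,B_p$ of features, such that no net has an edge from a later block to an earlier one. Given an outcome $\alpha$, the *local profile* of $B_j$ is obtained by keeping only $B_j$ and substituting the values in $\alpha$ for all parents in earlier blocks.

**Lemma 5.1.** *An outcome $\alpha$ is $q$-optimal if and only if each $\alpha[B_j]$ is $q$-optimal in its local profile.*

*Proof.* An improving sequence from $\alpha[B_j]$ in a local net is also improving from $\alpha$ in the whole net. This proves necessity.

Conversely, let $B_j$ be the first block on which $\beta$ differs from $\alpha$. By Lemma 2.1(2), an improving sequence from $\alpha$ to $\beta$ flips nothing in earlier blocks. Its flips in $B_j$ therefore form an improving sequence in the local net. So, if $\beta$ $q$-dominates $\alpha$, then $\beta[B_j]$ $q$-dominates $\alpha[B_j]$ locally. ∎

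We use three kinds of blocks: switches store bits, guards enforce conditions, and testers check unsatisfiability.

**Switches.** If $m\ge2b+2$, a *switch* is a single feature for which $b+1$ agents want $0$ and the others want $1$. This feature is every agent's *port* of the switch.

If $m=2b+1$, split the agents into groups $A_1,A_2,A_3$ of sizes $b,b,1$. A switch then has three features $Z_1,Z_2,Z_3$, with indices taken modulo three. For the agents in $A_i$,
$$Z_i\text{ wants }1,\qquad Z_{i+1}\text{ wants }0,\qquad Z_{i+2}\text{ wants }Z_{i+1},$$
and the port is $Z_i$. In both cases, an agent's port is isolated in its net of the switch.

**Lemma 5.2.** *The $q$-optimal outcomes of a switch are exactly its two constant assignments.*

*Proof.* The single-feature case is immediate. In the other case, each group has at most $b$ agents, and any two groups together have more than $b$.

A nonconstant assignment has $Z_j\ne Z_{j-1}$ for some $j$. Flipping $Z_j$ is improving for $A_{j+1}$ and for one of $A_j$ and $A_{j-1}$. So the assignment is not $q$-optimal.

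From $000$, the group $A_i$ supports only the move that changes $\{Z_i\}$. From $111$, it supports only the moves that change $\{Z_{i+1}\}$ or $\{Z_{i+1},Z_{i+2}\}$. In either case, no move is supported by two groups. ∎

Thus, in a $q$-optimal outcome, all ports of a switch show the same bit, which we call its *value*.

**Guards.** Let $\psi$ be a Boolean function of at most three features from earlier blocks, and let $v$ be an agent. A *guard for $\psi$ controlled by $v$* has $\ell=\lceil m/(2b)\rceil$ new features $E_1,\dots,E_\ell$. By $(*)$, we have $2\le\ell\le c$.

Assign a cycle net to each agent so that $v$ receives $C_{2,0}$, exactly $b$ agents receive $C_{1,0}$, and no net is used more than $b$ times. This is possible because $b+1\le m\le2\ell b$. Then change one table: for the agent $v$, let $E_1$ want $\neg E_\ell\wedge\neg\psi$.

Since $E_1$ is last on the path of $v$, the guard adds exactly one descendant to each argument of $\psi$, and it does so only in the net of $v$.

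**Lemma 5.3.** *The local profile of a guard has a $q$-optimal outcome if and only if $\psi$ is true.*

*Proof.* If $\psi$ is false, all agents have the preferences of their cycle nets. By Lemma 3.1, every outcome admits a move with at most $b$ dissenters. If $\psi$ is true, then $\mathbf0$ is the optimum of $v$ and of the $b$ agents with $C_{1,0}$, so it is $q$-optimal. ∎

**Testers.** Deciding the validity of $\Phi=(\exists X)(\forall Y)\neg\phi(X,Y)$, with $\phi$ in 3CNF, is $\Sigma_2^P$-complete [20]. We may assume that there is at least one clause and that each clause has three distinct variables.

Take one switch for each $x\in X$. A *tester* for $\phi$ is a subsequent block with the following two properties.

- **(T1)** For some agent, all features of the block are isolated and want $0$. We call such agents *skeptics*.
- **(T2)** If the switches have values $\xi\in\{0,1\}^X$, then $\mathbf0$ is $q$-optimal in the local profile of the block if and only if $\phi(\xi,Y)$ is unsatisfiable.

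Given a tester, let $\mathcal M(\Phi)$ consist of the switches, the tester, and a guard for $\neg F$ for each feature $F$ of the tester. All these guards are controlled by one skeptic, in whose net each tester feature then has one proper descendant.

**Lemma 5.4.** *The profile $\mathcal M(\Phi)$ has a $q$-optimal outcome if and only if $\Phi$ is valid.*

*Proof.* By Lemmas 5.1–5.3, a $q$-optimal outcome exists exactly when the switches can take values $\xi$ for which $\mathbf0$ is locally $q$-optimal in the tester. Now apply (T2). ∎

### 5.2 Complexity for reach at least three

We begin with membership, which follows the argument of [14] for majority voting.

**Theorem 5.5.** *Exists-Optimal$(q,c)$ is in $\Sigma_2^P$ for every fixed $c$.*

*Proof.* Between two flips of a feature, one of its parents must be flipped. By induction, the number of flips of a feature is at most the number of directed paths ending in it, including the trivial one. A path is determined by its first feature and the set of its other features. So, with $n$ features, every improving sequence has length at most $n2^{c-1}$.

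Thus a $q$-dominating outcome, together with the sequences of its supporters, is a polynomial certificate of non-optimality. It suffices to guess an outcome and check it with a co-NP oracle. ∎

For hardness, we build a tester from a circuit whose output feeds its inputs. Define a directed graph $D$ in which each node $u$ carries a Boolean function $g_u$ of its in-neighbors and possibly of one variable of $X$.

- Take a node $[\lambda]$ for each literal $\lambda$ over $X\cup Y$. Add a circuit of binary AND and OR gates that computes the conjunction of the clauses from these nodes. Call its output gate $r$.
- For $x\in X$, put $g_{[x]}=r\wedge x$ and $g_{[\neg x]}=r\wedge\neg x$.
- For $y\in Y$, add two nodes $y^T$ and $y^F$ that copy $r$. Put $g_{[y]}=y^T\wedge\neg y^F$ and $g_{[\neg y]}=\neg y^T\wedge y^F$.
- Whenever a node has more than two out-neighbors, route its value to them through a binary tree of copy nodes. This does not affect the edges leaving $y^T$ and $y^F$.

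The *circuit block* has two features $u$ and $u'$ for each node $u$ of $D$. Its agents are as follows.

- There are $b$ skeptics.
- For one *gate agent*, every $u'$ wants $1$. Every $u$ wants $g_u$, evaluated on the primed features of its in-neighbors and, for variables of $X$, on this agent's ports.
- The remaining $m-b-1\ge1$ agents are *wire agents*. For them, every $u$ wants $1$, and every $u'$ wants $u$.

The use of two roots to exclude contradictory literals is taken from the formula nets of [14].

**Lemma 5.6.** *The circuit block is a tester for $\phi$.*

*Proof (sketch).* A successful move from $\mathbf0$ needs the support of both the gate agent and the wire agents. This forces every raised node to have a raised in-neighbor, and hence forces $r$ to be raised. The raised literals then form a consistent set that meets every clause. The details are in Appendix A.2. ∎

**Theorem 5.7.** *If $c\ge3$, then Exists-Optimal$(q,c)$ is $\Sigma_2^P$-hard for every fixed $m$ satisfying $(*)$.*

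*Proof.* Use $\mathcal M(\Phi)$ with the circuit block. For the gate agent, each primed feature and each port has at most two children, and these have no children. For a wire agent, the block consists of disjoint edges. The switches and guards contribute reach at most $\ell$. Hence the reach is at most $\max\{3,\ell\}\le c$. The indegree is at most two, and the construction takes polynomial time. Lemmas 5.4 and 5.6 give its correctness. ∎

**Corollary 5.8.** *For every fixed $m\ge3$, deciding the existence of a majority optimal outcome is $\Sigma_2^P$-complete on profiles of depth, indegree, and outdegree at most two. For $m\le2$, such an outcome always exists.*

*Proof.* These profiles have reach at most three, so Theorem 5.5 gives membership. For $q=1/2$ and $m\ge3$, we have $m\le4b$. Thus $(*)$ holds and $\ell=2$, and the profiles of Theorem 5.7 have the stated structure. For $m\le2$, we have $b=0$, so any agent's optimum is majority optimal. ∎

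### 5.3 Complexity for reach two

At reach two, every parent is a root with exactly one child. For a fixed number of agents, this lowers the complexity by one level.

**Theorem 5.9.** *For fixed $m$, Exists-Optimal$(q,2)$ is in NP.*

*Proof.* We test the $q$-optimality of an outcome $\alpha$ in polynomial time. For a set $S$ of features, let $\alpha^S$ differ from $\alpha$ exactly on $S$. Say that $S$ *enables* $F$ for an agent if $F$ wants $1-\alpha[F]$ in some context that agrees with $\alpha$ outside $S$.

We claim that, for nonempty $S$, an agent prefers $\alpha^S$ to $\alpha$ if and only if $S$ enables all its members. The condition is necessary, since parents are roots and roots outside $S$ are never flipped. For sufficiency, process the non-roots $F\in S$ in turn. Flip those parents of $F$ that are needed to reach an enabling context, and then flip $F$. These parents lie in $S$, so they are enabled. They have not been flipped before, because $F$ is their only child. Finally, flip the remaining roots of $S$.

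Enabling is monotone in $S$. Given a coalition of agents, start with the set of all features. Repeatedly delete a feature that the current set fails to enable for some member of the coalition. No element of a set that enables all its members for the whole coalition is ever deleted. So the final set is nonempty if and only if the coalition unanimously supports some move from $\alpha$. It remains to run this test for the constantly many coalitions of size $m-b$. ∎

**Theorem 5.10.** *Exists-Optimal$(q,2)$ is NP-hard for every fixed $m$ with $m\le4b$.*

*Proof.* Given a 3CNF formula, create one switch for each occurrence of a variable. For each clause, add a guard controlled by agent 1, which requires its ports of the three switches to satisfy the clause.

Number the occurrences of each variable consecutively. For each pair of consecutive occurrences $j$ and $j+1$, add a guard requiring their switches to have equal values. It is controlled by agent 2 if $j$ is odd and by agent 3 if $j$ is even, and it reads the ports of its controller.

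In each net, every port is read by at most one guard, and $\ell=2$. Hence the reach is at most two. By Lemmas 5.1–5.3, a $q$-optimal outcome exists if and only if the formula is satisfiable. ∎

When $m$ is part of the input, the choice of a coalition can itself encode a truth assignment. Let $q<3/4$, and let $\Phi$ be as above. Add the clause $y\vee\neg y$ to $\phi$ for each $y\in Y$. Let $h=|Y|$, let $s$ be the resulting number of clauses, and put
$$L=h+(h+1)(2h+s),\qquad m=4L.$$
Then $h<L\le b<2L$, so $(*)$ holds with $c=2$.

The *counting block* has a feature $R$ and a feature $[\lambda]$ for each of the $2h$ literals over $Y$. There are $b-h$ skeptics. For all other agents, every feature of the block wants $1$, with the following exceptions.

- For each $\lambda$, there is one *literal agent*, for whom $[\lambda]$ wants $0$.
- For each $\lambda$, there is a *team* of $h+1$ agents for whom $[\lambda]$ wants $R$.
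- For each clause, there is a team of $h+1$ agents for whom $R$ wants the disjunction of the literals of the clause. A literal $\lambda$ over $Y$ is read from $[\lambda]$, and a literal over $X$ is evaluated on the agent's port.

The skeptics, literal agents, and teams are disjoint. Together, they comprise $b+L\le m$ agents.

**Lemma 5.11.** *The counting block is a tester for $\phi$.*

*Proof (sketch).* A successful move from $\mathbf0$ can lose only $h$ agents besides the skeptics. It must therefore keep every team and raise at most $h$ literals. These literals form a satisfying assignment. The details are in Appendix A.2. ∎

**Theorem 5.12.** *For $q<3/4$, Exists-Optimal$(q,2)$ is $\Sigma_2^P$-hard when $m$ is part of the input.*

*Proof.* In each net, all edges entering features of the counting block end in one feature, which has no children. Also, $\ell=2$. Thus $\mathcal M(\Phi)$ has reach at most two and indegree at most three, and it can be built in polynomial time. Apply Lemmas 5.4 and 5.11. ∎

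### 5.4 The classification

Combining the results above, we obtain the complete picture.

**Corollary 5.13.** *Fix a rational $q\in[1/2,1)$ and an integer $c\ge1$.*

1. *Let $m$ be part of the input. If $q\ge1-1/(2c)$, then every instance of Exists-Optimal$(q,c)$ is a "yes"-instance. Otherwise, the problem is $\Sigma_2^P$-complete.*
2. *Let $m$ be fixed, and let $b=\lceil(1-q)m\rceil-1$. If $m>2cb$, then every instance is a "yes"-instance. Otherwise, $c\ge2$, and the problem is NP-complete for $c=2$ and $\Sigma_2^P$-complete for $c\ge3$.*

*In the cases where every instance is a "yes"-instance, a $q$-optimal outcome can be computed in polynomial time.*

*Proof.* The positive cases follow from Theorem 3.3. The rest of (2) follows from Theorems 5.5, 5.7, 5.9, and 5.10. In (1), membership is Theorem 5.5, and hardness for $c=2$ is Theorem 5.12. For $c\ge3$, take $m=2c$. Then $(1-q)m>1$, so $b\ge1$ and $(*)$ holds. Hence Theorem 5.7 applies. ∎

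## 6 Related work

### 6.1 Global voting over CP-nets

Rossi, Venable, and Walsh [18] introduced $m$CP-nets. The work closest to ours is that of Lukasiewicz and Malizia [14], which treats the two endpoints of the quota scale. Our cycle nets extend their four-agent example, and our circuit block borrows their encoding of truth values. Their later paper [15] treats max and rank voting. Haret, Novaro, and Grandi [8] study the aggregation of nets with incomplete tables, and Li, Vo, and Kowalczyk [13] compute majority winners with SAT solvers.

### 6.2 Sequential and hypercubewise voting

Sequential voting along a common topological order was studied by Lang [11] and by Lang and Xia [12]. Airiau et al. [1] investigate the choice of an agenda when there is no such order. The procedure of Theorem 3.3 belongs to this family, and its certificate of dissent is the ancestor criterion that Boutilier et al. [3] use for ordering queries. What we add is an agenda with an optimal worst-case guarantee against all other outcomes.

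Hypercubewise aggregation [5, 21], including its maximin variant, takes votes between outcomes that differ in one feature. Our existence theorems cover moves that change any number of features.

### 6.3 Supermajority thresholds and digraph colorings

The quantity $1-\delta(\mathcal M)$ is the classical min-max majority (see Kramer [9]). Nakamura [17] characterized the voting rules that guarantee an undominated alternative on a finite unrestricted domain. Greenberg [7] obtained the threshold $d/(d+1)$ for convex preferences in dimension $d$. Caplin and Nalebuff [4] obtained a dimension-free threshold under assumptions on the distribution of the voters. Corollary 3.4 is a result of this kind in which the assumption concerns each voter's dependency graph. For a different use of voting scores on multiple issues, namely approximating common rules by sequential voting, see Conitzer and Xia [6].

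Lemma 3.2 is a signed variant of Thomassen's construction [19], arranged so that the edges split into star forests. The combination of a random assignment, concentration, and a union bound in Lemma 4.2 is familiar from majority colorings [10] and Lipschitz games [2]. There, each condition concerns a single vertex or player. The ordering in our proof is what extends the argument to arbitrary moves.

## 7 Conclusion

For acyclic binary CP-nets of reach at most $c$, the quota $1-1/(2c)$ separates the behavior of Pareto voting from that of majority voting. From this quota on, optimal outcomes exist and are easy to find. At every fixed rational quota between one half and this value, their existence is $\Sigma_2^P$-complete. Bounds on depth and indegree alone give no quota below one, unless they exclude all dependencies.

Several questions remain open. Theorem 4.3 does not determine the dependence on the indegree, and it would be interesting to trace the passage from $1/\log n$ to $\log n/n$ as the indegree grows. Theorem 3.5 does not cover classes that are not closed under disjoint unions. Finally, we have not considered larger domains, partial nets, or quotas that disregard the agents for whom two outcomes are incomparable.

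## A Detailed proofs

### A.1 Proofs for Section 4

We use McDiarmid's inequality [16] in the following form. Let $Z$ be a function of independent random variables, and suppose that changing the $j$th variable changes $Z$ by at most $w_j$. If $V>0$ and $\sum_jw_j^2\le V$, then $\Pr[Z\le\mathbb EZ-t]\le\exp(-2t^2/V)$ for all $t>0$.

**Lemma 4.2.** *Let $k\ge1$. Every profile with at most $n$ features, depth at most two, and indegree at most $k$ has an $\eta_k$-protected assignment, where $\eta_k=1/(32k4^k\ln(2n))$.*

*Proof.* Put
$$\varepsilon=2\eta_k=\frac{4^{-k-2}}{k\ln(2n)}.$$
Suppose that some feature is a root for at least $\varepsilon m$ agents. Then a value wanted by at least half of them is $\eta_k$-protected, by Lemma 2.1(1). So we may assume that every feature is a root for fewer than $\varepsilon m$ agents. Recall that all parents are roots.

Write $o_v$ for the optimum of agent $v$. Let $\tau$ be an outcome such that, for each $F$, at least half of the agents have $o_v[F]=\tau[F]$. For a set $J$ of features, call a context $\sigma$ in the net of $v$ *$J$-admissible* if
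$$\sigma[G]\in\{\tau[G],o_v[G]\}\quad\text{for every feature $G\in J$ that it assigns.}$$
Say that $v$ *contests* $(F,J)$ if $F$ wants $1-\tau[F]$ in some $J$-admissible context of $v$. For a root, the only context is the empty one.

**Case 1.** *There is a nonempty $J$ such that, for each $F\in J$, fewer than $m/2$ agents contest $(F,J)$.*

We claim that $\tau[J]$ is $1/2$-protected. Let $\alpha$ extend $\tau[J]$, and let $\beta[F]\ne\tau[F]$ for some $F\in J$. Consider an agent $v$ that does not contest $(F,J)$. Along any improving sequence of $v$ from $\alpha$, a parent $G$ of $F$ takes only the values $\alpha[G]$ and $o_v[G]$. So the context of $F$ stays $J$-admissible, and $F$ is never flipped. Hence $v$ dissents.

**Case 2.** *There is no such $J$.*

Starting from the set of all features, we can then remove features one at a time and obtain an ordering $F_1,\dots,F_p$ such that at least $m/2$ agents contest $(F_i,J_i)$, where $J_i=\{F_i,\dots,F_p\}$.

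For each $i$ and each $a\in\{0,1\}$, we select at least $m/2$ agents. For each selected agent $v$, we also select a context in which $F_i$ wants $a$.

- For $a=\tau[F_i]$, select the agents with $o_v[F_i]=a$, each with the context given by $o_v$.
- For $a\ne\tau[F_i]$, select the agents that contest $(F_i,J_i)$, each with a $J_i$-admissible context witnessing this.

For an outcome $\alpha$, let $A_{i,a}(\alpha)$ be the set of selected agents whose selected context agrees with $\alpha$.

*Choice of the outcome.* Draw $\alpha$ uniformly at random, and put $Z_{i,a}=|A_{i,a}(\alpha)|/m$. Contexts assign at most $k$ features, so $\mathbb EZ_{i,a}\ge2^{-k-1}$.

Let $w_G$ be the fraction of agents for whom $G$ is a parent of $F_i$. Changing $\alpha[G]$ changes $Z_{i,a}$ by at most $w_G$. We have $w_G<\varepsilon$, because parents are roots, and $\sum_Gw_G\le k$. Hence $\sum_Gw_G^2\le k\varepsilon$, and
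$$\Pr\bigl[Z_{i,a}\le2^{-k-2}\bigr]\le\exp\Bigl(-\frac{2\cdot4^{-k-2}}{k\varepsilon}\Bigr)=(2n)^{-2}.$$
There are at most $2n$ pairs $(i,a)$. So we can fix an outcome $\alpha$ for which every $A_{i,a}(\alpha)$ has more than $2^{-k-2}m\ge\eta_km$ agents.

*Protection of the outcome.* Let $\beta\ne\alpha$. We show that all agents of one of these sets dissent from the move to $\beta$.

Suppose first that $\beta[F_i]\ne\alpha[F_i]=\tau[F_i]$ for some $i$. For each $v\in A_{i,\alpha[F_i]}(\alpha)$, the outcome $\alpha$ agrees with $o_v$ on $F_i$ and on its parents. These parents are roots, so they are never flipped. Then $F_i$ is never flipped either, and $v$ dissents.

In the remaining case, every feature $G$ satisfies
$$\alpha[G]=\tau[G]\ \Longrightarrow\ \beta[G]=\alpha[G].\tag{1}$$
Let $i$ be the least index with $\beta[F_i]\ne\alpha[F_i]$. By (1), $\alpha[F_i]\ne\tau[F_i]$. Suppose that some $v\in A_{i,\alpha[F_i]}(\alpha)$ has an improving sequence from $\alpha$ to $\beta$, and let $G$ be a parent of $F_i$ in its net.

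If $G\notin J_i$, then $\beta[G]=\alpha[G]$, by the choice of $i$. If $G\in J_i$, then admissibility gives $\alpha[G]=o_v[G]$ or $\alpha[G]=\tau[G]$, and the latter implies $\beta[G]=\alpha[G]$ by (1). Thus the root $G$ either starts at its preferred value or ends at its initial value. By Lemma 2.1(1), it is never flipped.

Consequently, the context of $F_i$ never changes. In this context, $F_i$ wants $\alpha[F_i]$, so it is never flipped, a contradiction. Hence $v$ dissents, and $\alpha$ is $\eta_k$-protected. ∎

### A.2 Proofs for Section 5

In both proofs, (T1) holds by construction. To prove (T2), we fix values $\xi$ of the switches and work in the local profile. The skeptics dissent from every move from $\mathbf0$, since it is their optimum.

**Lemma 5.6.** *The circuit block is a tester for $\phi$.*

*Proof.* There are exactly $b$ skeptics. So $\mathbf0$ fails to be $q$-optimal if and only if the gate agent and the wire agents all prefer some $\beta\ne\mathbf0$ to it. We show that this happens if and only if $\phi(\xi,Y)$ is satisfiable.

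($\Rightarrow$) Let $S$ be the set of nodes $u$ of $D$ with $\beta[u]=1$. A wire agent can raise $u'$ only after raising $u$, and it cannot lower $u$ again. Hence $\beta[u']=1$ implies $u\in S$. In particular, $S$ is nonempty.

Fix an improving sequence of the gate agent from $\mathbf0$ to $\beta$. In it, primed features are never lowered. So, if $w'$ is $1$ at any time, then $w\in S$. Moreover, each $u\in S$ is raised at a time when $g_u$ evaluates to $1$.

Every $g_u$ is $0$ when all in-neighbors of $u$ are $0$. Therefore each node of $S$ has an in-neighbor in $S$, and $S$ contains a directed cycle. Every cycle of $D$ passes through $r$, so $r\in S$.

An AND gate in $S$ has both in-neighbors in $S$, and an OR gate or a copy node in $S$ has at least one. Descending through the circuit from $r$, we find in each clause a literal $\lambda$ with $[\lambda]\in S$. If $\lambda$ is over $X$, then it is true under $\xi$, by the definition of $g_{[\lambda]}$.

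For $y\in Y$, the nodes $[y]$ and $[\neg y]$ cannot both lie in $S$. Otherwise, the pair $((y^T)',(y^F)')$ would take both values $(1,0)$ and $(0,1)$ during the sequence, although neither feature is ever lowered. Hence the literals over $Y$ with nodes in $S$ are consistent. Any assignment that makes them true satisfies $\phi(\xi,Y)$.

($\Leftarrow$) Take a satisfying assignment, and label the nodes of $D$ as follows. Give the label $1$ to $r$ and to the copy nodes that distribute its value. Label $(y^T,y^F)$ with $(1,0)$ if $y$ is true, and with $(0,1)$ otherwise. Label all other nodes by evaluating their functions.

The literal nodes receive their truth values, so $g_r$ evaluates to $1$. Thus $g_u$ evaluates to $1$ for every node $u$ labeled $1$. Let $\beta$ give both $u$ and $u'$ the label of $u$. The gate agent reaches $\beta$ by raising first the primed and then the unprimed features of the nodes labeled $1$. A wire agent raises them in the opposite order. ∎

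**Lemma 5.11.** *The counting block is a tester for $\phi$.*

*Proof.* There are $b-h$ skeptics. So $\mathbf0$ fails to be $q$-optimal if and only if some move to an outcome $\beta\ne\mathbf0$ has at most $h$ further dissenters. We show that this happens if and only if $\phi(\xi,Y)$ is satisfiable.

($\Rightarrow$) Each team consists of $h+1$ agents with the same local net, so every team supports the move. Let $\Lambda$ be the set of literals over $Y$ whose features are $1$ in $\beta$.

If $\lambda\in\Lambda$, then the team of $\lambda$ must raise $R$ and cannot lower it again. Since $\beta\ne\mathbf0$, it follows that $\beta[R]=1$.

The team of each clause must therefore raise $R$, and it cannot lower any literal feature. So every clause contains a literal over $X$ that is true under $\xi$, or a member of $\Lambda$. In particular, the clauses $y\vee\neg y$ show that $\Lambda$ contains a literal of each of the $h$ variables of $Y$.

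The literal agent of every member of $\Lambda$ dissents, so $|\Lambda|\le h$. Hence $\Lambda$ contains exactly one literal of each variable, and it defines a satisfying assignment.

($\Leftarrow$) Given a satisfying assignment, let $\beta$ be $1$ exactly on $R$ and on the features of the $h$ true literals over $Y$. The teams of the literals reach $\beta$ by raising $R$ first. The teams of the clauses reach it by raising $R$ last. Apart from the skeptics and the $h$ literal agents of the true literals, every remaining agent wants $1$ on all raised features. So there are exactly $b$ dissenters. ∎
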